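# The Exponential Price of Acting Greedily in Pessimistic Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under single-policy concentrability, asynchronous Q-learning with a lower confidence bound (LCB) penalty estimates the optimal value from polynomially many samples. We ask whether one may then act greedily with respect to its last iterate, and find that doing so is exponentially costly. Let $h=\frac1{1-\gamma}$, and consider tabular problems whose size, concentrability coefficient and mixing time are at most $h^5$. For $h^{-10}\le\varepsilon\le h/20$, the number of samples after which the greedy policy is $\varepsilon$-optimal is
$$\exp\Big(\Theta\big((h\log\tfrac h\varepsilon)^{2/3}(\log h)^{1/3}\big)\Big).$$
In particular, Theorem 1 of Yan, Li, Chen and Fan (2022) fails for the policy that their algorithm returns. A different policy read from the same iterates, the one their proof analyzes, needs only polynomially many samples. An exponential lower bound survives when the monotone value update is removed, when the learning rate is rescaled, and when the penalty is multiplied by $h^\alpha$ for any $\alpha<1$. With monotone values, the threshold $\alpha=1$ is sharp.

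## 1 Introduction

Q-learning produces a table, and a policy is normally obtained by taking the largest entry in each row. When all state-action pairs are well sampled, this last step costs at most a factor of order $h$ in accuracy (Singh and Yee, 1994). It is therefore seldom studied separately. In offline reinforcement learning (RL) with partial coverage, however, most of the table is inaccurate, and the classical argument does not apply.

### 1.1 Motivation

Yan et al. (2022) add two ingredients to asynchronous Q-learning: an LCB penalty, and a value estimate that is never allowed to decrease. For a Markovian trajectory with single-policy concentrability coefficient $C^\star$, they state a sample complexity with leading term $\widetilde O(SC^\star h^5/\varepsilon^2)$. Two policies appear in their paper.

- *The record policy* plays, in each state, the action that last raised the value estimate. Their Lemma 2 shows that its true value dominates the estimate.
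- *The greedy policy* maximizes the final Q-estimate. It is the output of their Algorithm 1 and the subject of their Theorem 1. The first inequality of their error decomposition applies Lemma 2 to this policy.

The two policies differ only where an entry of the table has fallen back from its peak. Such a fall is a small fraction of that entry's penalty, so one might expect the distinction to be harmless. Is it?

### 1.2 Main contributions

We determine the sample complexity of the greedy policy up to a constant factor in the exponent.

- *An exponential lower bound.* We construct a two-action MDP with at most $h$ states on which the greedy policy loses a constant fraction of the optimal value. This happens at every sample size from $h^{10}$ to $\exp(ch^{2/3}\log^{1/3}h)$.
- *A matching upper bound.* We show that the estimation error grows at most geometrically along a greedy trajectory. The growth rate is the ratio of the noise to the penalty.
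- *Persistence under changes to the algorithm.* Ordinary LCB-penalized Q-learning, without monotone values, also needs exponentially many samples. With monotone values, enlarging the penalty by $h^\alpha$ gives complexity $\exp(\Theta(h^{1-\alpha}))$ for $0<\alpha<1$, and polynomial complexity for $\alpha=1$.

## 2 Models and assumptions

**Discounted MDPs.** An MDP has $S$ states, $A$ actions, a transition kernel $P$, deterministic rewards $r\in[0,1]$ and a discount factor $\gamma\ge1/2$. We write $h=1/(1-\gamma)$, and use $V^\pi$, $V^\star$ and $Q^\star$ in the usual sense. Given a test distribution $\rho$, the *loss* of a policy $\pi$ is $V^\star(\rho)-V^\pi(\rho)$. Fix a deterministic optimal policy $\pi^\star$ and let
$$d^\star_\rho(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a\mid s_0\sim\rho,\pi^\star).$$

**Sampling mechanism.** The data are $T$ consecutive transitions generated by a stationary behavior policy from an arbitrary initial state. We keep the two assumptions of Yan et al. (2022).

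**Assumption 1.** The behavior chain on state-action pairs is uniformly ergodic. Its stationary distribution is $\mu$, and its mixing time to total variation distance $1/4$ is at most $t_{\mathsf{mix}}$, a positive integer.

**Assumption 2.** We have $d^\star_\rho(s,a)\le C^\star\mu(s,a)$ for all $(s,a)$.

**Sample complexity.** Fix a constant $\delta\in(0,0.1]$. Let $T^\star(\varepsilon)$ be the least $T_0$ with the following property. For every $T\ge T_0$ and every instance with $S,A,C^\star,t_{\mathsf{mix}}\le h^5$, the greedy policy defined below has loss at most $\varepsilon$ with probability at least $1-2\delta$.

## 3 The greedy policy of Q-learning with LCB penalization

### 3.1 Algorithm

**Updates.** Start from $Q_0=0$ and $V_0=0$. If $(s_t,a_t)$ is being visited for the $n$-th time, set
$$Q_{t+1}(s_t,a_t)=(1-\eta_n)Q_t(s_t,a_t)+\eta_n\big\{r(s_t,a_t)+\gamma V_t(s_{t+1})-b_n\big\},$$
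$$V_{t+1}(s_t)=\max\Big\{V_t(s_t),\ \max_aQ_{t+1}(s_t,a)\Big\},\tag{M}$$
and leave all other entries unchanged. Here
$$\eta_n=\frac{H+1}{H+n},\qquad b_n=\lambda h\sqrt{\frac Hn},\qquad \iota=\log\frac{ST}\delta .$$
The noise in an entry has scale $h\sqrt{H/n}$, so $\lambda$ measures the penalty in units of noise. Algorithm 1 of Yan et al. (2022) uses the *standard parameters* $H=\lceil4h\iota\rceil$ and $\lambda=C_{\mathsf b}\sqrt\iota$, where $C_{\mathsf b}$ is a sufficiently large constant.

**Two output policies.** With ties broken arbitrarily, the greedy and record policies are
$$\widehat\pi(s)\in\arg\max_aQ_T(s,a),\qquad \pi^{\mathsf{rec}}(s)\in\arg\max_a\max_{0\le t\le T}Q_t(s,a).$$

### 3.2 Theoretical guarantees

Write $\Psi=(h\log\frac h\varepsilon)^{2/3}(\log h)^{1/3}$. We begin with the lower bound, which is proved in Appendix B.

**Theorem 1.** *Use the standard parameters. There is a constant $c>0$ such that the following holds for all large $h$ and all $h^{-10}\le\varepsilon\le h/20$. There is an instance with*
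$$A=2,\qquad S\le h,\qquad C^\star\lesssim h^4,\qquad t_{\mathsf{mix}}\lesssim h\log h$$
*on which, for each $h^{10}\le T\le e^{c\Psi}$, the loss of $\widehat\pi$ exceeds $\varepsilon$ with probability at least $0.9$.*

Take $\varepsilon=h/20$ and $T=h^{20}$. The bound in Theorem 1 of Yan et al. (2022) then tends to zero as $h\to\infty$, whereas the actual loss exceeds $h/20$.

Near-expert data do not help. With another test distribution, the same MDP and behavior policy have $C^\star=O(1)$, and the loss exceeds $h^{-3}/20$ over the same exponential range of $T$ (Remark 1).

The next theorem, proved in Appendix C, limits how much acting greedily can amplify the estimation error. Define the noise-to-penalty ratio
$$\kappa(\delta)=\frac4\lambda\sqrt{\log\frac{14SAH\iota}\delta}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Use (M) with $H=\lceil4h\iota\rceil$ and any $\lambda$ for which $\kappa=\kappa(\delta)\le1/2$. With probability at least $1-2\delta$, we have $V_T\le V^{\pi^{\mathsf{rec}}}$,*
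$$V^\star-V^{\widehat\pi}\le(1+4\kappa)^k\,(V^\star-V_T)+\gamma^kh\qquad\text{entrywise, for every integer }k\ge0,\tag{1}$$
*and*
$$\langle\rho,V^\star-V_T\rangle\lesssim h^2\big(\lambda+SC^\star+t_{\mathsf{mix}}\iota\big)T^{-1/8}.\tag{2}$$

The new assertion is (1). The guarantee for the record policy is due to Yan et al. (2022), whose analysis also gives a faster rate than (2). We prove the crude bound (2) to keep the paper self-contained.

**Corollary 1.** *With the standard parameters, for large $h$ and $h^{-10}\le\varepsilon\le h/20$,*
$$\log T^\star(\varepsilon)\asymp\big(h\log\tfrac h\varepsilon\big)^{2/3}(\log h)^{1/3}.$$

**Where the exponent comes from.** The following informal picture guides the proof. Suppose the estimate of a good action fluctuates on a scale $\sigma$. The value estimate remembers the best fluctuation. A well-sampled action that usually returns to the same state inherits this memory, and so looks better than the good action by about $\sigma\sqrt{\log\iota}$.

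That margin pays for a probability of order $\sqrt{\log\iota}/\lambda$, per step, of moving to a state whose penalty is twice as large. The same thing happens there on twice the scale. Thus the greedy policy loses a factor of four in coverage every $\lambda/\sqrt{\log\iota}$ steps, and it runs out of data after about $\lambda\log T/\sqrt{\log\iota}$ steps. Equating this with $h\log(h/\varepsilon)$, where $\lambda\asymp\sqrt{\log T}$, gives Corollary 1.

## 4 Other value updates, learning rates and penalties

### 4.1 Algorithm

It is natural to blame the running maximum in (M). We therefore also consider the ordinary update, truncated at zero:
$$V_{t+1}(s_t)=\max\Big\{0,\ \max_aQ_{t+1}(s_t,a)\Big\}.\tag{O}$$
In addition, we allow $H$ and $\lambda$ to depart from their standard values.

### 4.2 Theoretical guarantees

**Theorem 3.** *There is a universal constant $c_2$ such that the following holds for all large $h$. Let $1\le\bar\lambda\le h/2$ and $J=\lfloor(h/(2\bar\lambda))^{2/7}\rfloor$. There is an instance with $A=2$, $S=J+3$, $C^\star\lesssim h^4$ and $t_{\mathsf{mix}}\lesssim h$ on which, under either (M) or (O), the loss of $\widehat\pi$ is at least $h/16$ with probability at least $0.9$ whenever*
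$$4h\le H\le h^3,\qquad c_2\sqrt{\log h}\le\lambda\le\bar\lambda,\qquad T\ge h^{10},\qquad\iota\le J .$$

For the standard parameters, take $\bar\lambda=C_{\mathsf b}h^{1/8}$. The update (O) then fails for all $h^{10}\le T\le\exp(ch^{1/4})$. The reason is that a self-loop already stores past fluctuations, acting as a slowly leaking running maximum.

Under (M), we can say exactly how much extra pessimism is required. On our problem class, a multiplier of order $\sqrt{\log(h\iota)}$ already gives valid confidence bounds (Lemma 2), so we measure $\lambda$ against this quantity.

**Corollary 2.** *Use (M) with $H=\lceil4h\iota\rceil$ and $\lambda=h^\alpha\sqrt{\log(h\iota)}$, and let $h$ be large. For each fixed $0<\alpha<1$, we have $\log T^\star(h/20)\asymp h^{1-\alpha}$. For $\alpha=1$, we have $T^\star(h/20)\le h^{O(1)}$.*

## 5 Related works

**Pessimism and the choice of output policy.** Keeping a policy that certifies a monotone value estimate is a technique of Sidford et al. (2018). Rashidinejad et al. (2021) and Shi et al. (2022) use it under single-policy concentrability. The model-based methods of Li et al. (2024b) and Zurek et al. (2025) do act greedily, but with respect to an approximate fixed point of a pessimistic Bellman operator. Our results do not affect any of these guarantees. They show that the last Q-learning iterate cannot take the place of such a fixed point.

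**Q-learning under uniform coverage.** The learning rates used here come from Jin et al. (2018). Overestimation caused by maximizing noisy values was studied by Thrun and Schwartz (1993) and van Hasselt (2010). Under uniform coverage it costs Q-learning one factor of $h$ relative to the minimax rate (Li et al., 2024a); see Peng (2026) for recent single-trajectory bounds. In our construction the same bias compounds across states of decreasing coverage, even though every estimate stays below its true value.

**Exponential lower bounds.** Wang et al. (2021) and Zanette (2021) prove information-theoretic exponential lower bounds for offline RL with linear function approximation. Our instances are tabular and statistically easy. The results are closer in kind to the algorithm-specific lower bound of Li et al. (2023) for softmax policy gradient, which also uses a chain of states but has a different mechanism.

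## 6 Discussion

Two policies extracted from one run of pessimistic Q-learning can have exponentially different sample complexities. The remedy is inexpensive: store the action that set each state's record, and return that action.

Two questions remain open. We do not know the exact exponent under (O). We also make no claim about the variance-reduced algorithm of Yan et al. (2022), whose iterates fluctuate much less.

## A Notation and preliminary facts

Vector inequalities are entrywise. We write $P_{s,a}=P(\cdot\mid s,a)$, and let $P_\pi$ and $r_\pi$ be the kernel and reward of a policy $\pi$. Implied constants are universal, except that in Theorem 1 and the corollaries they may depend on $C_{\mathsf b}$, $\delta$ and $\alpha$.

Under either value update, $0\le V_t\le h$ and $V_t(s)\ge Q_t(s,a)$. Put $\eta_i^n=\eta_i\prod_{l=i+1}^n(1-\eta_l)$. If $(s,a)$ has been visited at times $k_1<\dots<k_n<t$, with $n\ge1$, then
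$$Q_t(s,a)=r(s,a)+\gamma P_{s,a}\overline V_n+N_n-B_n,\tag{3}$$
where
$$\overline V_n=\sum_{i=1}^n\eta_i^nV_{k_i},\qquad N_n=\gamma\sum_{i=1}^n\eta_i^n\big(V_{k_i}(s_{k_i+1})-P_{s,a}V_{k_i}\big),\qquad B_n=\sum_{i=1}^n\eta_i^nb_i .$$
The following three lemmas are proved in Appendix D.

**Lemma 1.** *We have $\sum_i\eta_i^n=1$ and $\sum_i(\eta_i^n)^2\le\max_i\eta_i^n=\eta_n\le2H/n$. The first $m$ weights sum to $\prod_{m<l\le n}(1-\eta_l)$. The sequence $B_n$ is nonincreasing, and $b_n\le B_n\le(1+1/H)b_n$.*

**Lemma 2.** *Under (M) or (O), with probability at least $1-\delta'$, we have $|N_n|\le\kappa(\delta')b_n$ for all pairs and all visit counts reached by time $T$. If $\kappa(\delta')\le1/2$, then on this event*
$$-3b_n\le N_n-B_n\le-b_n/2\qquad\text{and}\qquad V_t\le V^\star\quad(t\le T).\tag{4}$$

**Lemma 3.** *Fix a set $E$ of state-action pairs. With probability at least $1-\delta'$, for all $t\le T$, the number of visits to $E$ before time $t$ is within $4t_{\mathsf{mix}}\big(1+\sqrt{2T\log(2/\delta')}\big)$ of $t\mu(E)$.*

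We also use Kolmogorov's lower exponential bound (Ledoux and Talagrand, 1991, Lemma 8.1).

**Fact 1.** *There are universal constants $K_0,\epsilon_0>0$ with the following property. Let $Z$ be a sum of independent centered variables, each bounded in absolute value by $\beta$, and let $\nu^2=\mathrm{Var}(Z)$. If $x\ge K_0\nu$ and $x\beta\le\epsilon_0\nu^2$, then $\mathbb P(Z>x)\ge\exp(-1.05\,x^2/(2\nu^2))$.*

## B Analysis for the lower bounds (Theorems 1 and 3)

### B.1 The hard instance

Fix an integer $1\le J\le h$ and a number $D\in[h,h^2]$. Set $p=J/D$ and $v=h/2$. The states are $1,\dots,J,+,-,w$, and we identify $J+1$ with $w$. There are two actions.

| State | Action | Reward | Next state |
|---|---|---|---|
| $j\le J$ | stop | $1/2$ | $+$ or $-$, with equal probability |
| $j\le J$ | go | $1/2-e^{-J}$ | $j+1$ with probability $p$, otherwise $j$ |
| $\pm$ | stop | $1/2\pm1/4$ | unchanged |
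| $\pm$ | go | $0$ | $w$ |
| $w$ | either | $0$ | each of $1,+,-$ with probability $\frac1{3D}$, otherwise $w$ |

The behavior policy plays stop with probability $q_j=h^{-4}4^{-j}$ at $j$, with probability $1-1/D$ at $\pm$, and always at $w$. The test distribution is the point mass at state $1$. We record three properties.

*Values.* The Bellman equation is solved by
$$V^\star(j)=v,\qquad V^\star(\pm)=v\pm\frac h4,\qquad V^\star(w)=\frac{\gamma/D}{1-\gamma+\gamma/D}\,v<\frac h4 .$$
Stop is the unique optimal action outside $w$. A policy that plays go at all of $1,\dots,J$ reaches $w$ at a time $\tau$ with mean $D$. By Jensen's inequality and $\gamma^h\ge1/4$, its loss is at least
$$\frac h4\,\mathbb E\gamma^\tau\ge\frac h4\,4^{-D/h}.\tag{5}$$

*Mixing.* From any pair, the behavior chain reaches $w$ in at most $2D+1$ expected steps. It is therefore at $w$ at time $\lceil6D\rceil$ with probability at least $\frac12(1-1/D)^{6D+1}\gtrsim1$. Doeblin's condition gives Assumption 1 with $t_{\mathsf{mix}}\lesssim D$.

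*Coverage.* Successive entries into $w$ are $\asymp D$ steps apart on average. A passage starting at $1$ ends in a stop with probability at most $Dh^{-4}\le h^{-2}$. Each cycle thus spends expected time $\asymp1/p$ at each $j$, and $\asymp D$ at each of $\pm$. Hence $\mu(j)\asymp1/J$ and $\mu(\pm,\text{stop})\asymp1$. The optimal policy visits only $1$ and $\pm$, and $d^\star_\rho(1,\text{stop})=1/h$. So $C^\star\lesssim Jh^3\le h^4$.

**Remark 1.** If $\rho$ instead puts mass $h^{-4}$ on state $1$ and the rest on $+$, then $C^\star=O(1)$, and the bound (5) is multiplied by $h^{-4}$.

Both theorems follow from one statement.

**Proposition 1.** *There are universal constants $c_1,c_2>0$ such that the following holds for all large $h$. Suppose that*
$$T\ge h^{10},\qquad\iota\le J,\qquad4h\le H\le h^3,\qquad c_2\sqrt{\log h}\le\lambda\le h,\qquad\lambda W\le H,$$
*where $W$ is specified in one of two cases:*

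*(a) the update is (M), $W=\lceil\iota^{3/2}\rceil$, and $p\lambda\le c_1\sqrt{\log\iota}$;*

*(b) the update is (M) or (O), $W=\lceil\iota^{5/2}\rceil$, and $p\lambda W\le1$.*

*Then, with probability at least $0.9$, $\widehat\pi$ plays go at all of $1,\dots,J$.*

In the proof, implied constants do not depend on $c_1$ or $c_2$. Since $10\log h\le\iota\le h$, both $\iota$ and $\lambda$ tend to infinity with $h$, and $o(1)$ refers to this limit. We regard the trajectory as continuing beyond time $T$.

### B.2 Step 1: a regular event

Define
$$m_j=T\mu(j),\qquad\bar n_j=m_jq_j,\qquad u=h\sqrt{HJ/T},\qquad\sigma_j=h\sqrt{H/\bar n_j}\asymp2^jh^2u .$$
Call state $j$ *active* if $\bar n_j\ge\lambda^2H/4$. Since $\bar n_j\le T4^{-j}$, at most $\iota$ states are active, and $J$ is inactive. Divide the successive visits to $j$ into *cells* of $\lfloor m_j/H\rfloor$ visits each.

Each of the following events has probability at least $0.99$.

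- **E1.** The bounds (4) hold. This is Lemma 2, since $\kappa(0.01)\le1/2$ for large $c_2$.
- **E2.** Let $E$ be a state $j$ or a pair $(\pm,\text{stop})$. At every $t\le T$, its visit count is within $0.01\,T\mu(E)$ of $t\mu(E)$. This is Lemma 3, since $h^3\sqrt T=o(T/J)$.
- **E3.** At each active state, each of the first $2H$ cells contains between $\bar n_j/(2H)$ and $2\bar n_j/H$ stops. At each inactive state, the first $2m_j$ visits contain at most $\lambda^2H$ stops. Actions at successive visits to a state are i.i.d., so Chernoff's bound makes the failure probability $O(HJe^{-c\lambda^2})$.

On these events, at times $t\in[T/4,T]$, the go count at every $j$ is $\asymp T/J$. Because $p\ge h^{-2}$, its penalty satisfies
$$b_n\asymp\lambda u\lesssim p\lambda\sigma_j .\tag{6}$$
At an active state, the stop count at these times is $\asymp\bar n_j$. The step sizes for stop and go are therefore $\asymp H/\bar n_j$ and $\asymp H/m_j$. Consequently, at an active state,
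$$\text{in each cell inside }[T/4,T],\text{ the step sizes of each action sum to }\asymp1.\tag{7}$$

### B.3 Step 2: first estimates

Throughout this step, assume E1–E3.

*The states $\pm$.* Let $e_n$ be $V^\star(\pm)$ minus the estimate of $(\pm,\text{stop})$ after $n$ updates. Since $V_t(s)\ge Q_t(s,a)$,
$$e_n\le(1-\eta_n/h)e_{n-1}+\eta_nb_n .$$
We claim that $e_n\le2hb_n$. For $n\le H$ we have $b_n\ge h$, so $e_n\le h+B_n\le3b_n$. For $n>H$, the claim follows by induction from $b_{n-1}\le(1+\frac1{2(n-1)})b_n$ and $\eta_n\ge H/(2n)\ge h/(n-1)$. Together with (4) and $\lambda\le h$, this gives, for every $j$,
$$0\le V^\star(\pm)-V_t(\pm)\lesssim\lambda hu\lesssim\sigma_j\qquad(T/4\le t\le T).\tag{8}$$

*Inactive states.* The final stop count $n$ is at most $\lambda^2H$. Either $n=0$ or $B_n\ge h$, and in both cases $Q_T(j,\text{stop})\le0$. On the other hand, (3), (4) and (6) give
$$Q_T(j,\text{go})\ge\tfrac12-e^{-J}-O(\lambda u)>0,$$
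since $\lambda u\le1/h$. So $\widehat\pi$ plays go at every inactive state.

*Active states.* Let $\xi_1,\xi_2,\ldots\in\{\pm1\}$ be the outcomes of the successive stops at $j$, and let $Z_n=\sum_{i\le n}\eta_i^n\xi_i$. At least $H/5$ cells lie inside $[T/4,T/2]$. By (7), at any time $t\ge T/2$ the updates made before $T/4$ have total weight at most $e^{-cH}$. This is at most $1/T$ because $H\ge\iota^{3/2}$. Now (8) and $\frac12+\gamma V^\star(\pm)=v\pm\gamma h/4$ yield
$$Q_t(j,\text{stop})=v+\frac{\gamma h}4Z_n-B_n+O(\sigma_j)\qquad(T/2\le t\le T),\tag{9}$$
where $n$ is the current stop count. The same reasoning applied to (3) and (4) gives $Q_t(j,\text{stop})\ge v-O(\lambda\sigma_j)$.

It follows that, for every active $j$,
$$V_t(j+1)\ge v-O(\lambda\sigma_j)\qquad(T/2\le t\le T).\tag{10}$$
Indeed, $\sigma_{j+1}\asymp\sigma_j$. If $j+1$ is active, use the bound just proved. If it is inactive, use $V_t\ge0$ and $\lambda\sigma_{j+1}\ge2h$.

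### B.4 Step 3: the estimate of stop was recently higher than it is now

Let the *skeleton* be the trajectory with $+$ and $-$ merged into one symbol. The behavior chain treats these two states identically, so the signs $\xi_i$ are independent fair coins given the skeleton. Condition on a skeleton satisfying E3 and the part of E2 that concerns the states $1,\dots,J$. All probabilities in this step refer to the coins alone.

Fix an active $j$. Write $\sigma=\sigma_j$ and $\bar n=\bar n_j$, and let $n^*$ be the final stop count. The *final stretch* consists of the last $2W$ complete cells and the remaining visits before time $T$. Since $W/H\le1/\lambda$, it lies after time $T/2$. Every stop count $n$ during the stretch satisfies $n=(1-O(W/H))n^*$. By Lemma 1,
$$0\le B_n-B_{n^*}\lesssim(W/H)\lambda\sigma\le\sigma .\tag{11}$$

*Truncation.* Let $R=\lceil c_3(\bar n/H)\log\iota\rceil$ and $Z_n'=\sum_{n-R<i\le n}\eta_i^n\xi_i$. For a large constant $c_3$ and every count $n$ in the stretch,
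$$Z_n-Z'_n=\Pi_nZ_{n-R},\qquad\Pi_n:=\prod_{n-R<l\le n}(1-\eta_l)\le1/\iota .$$
By Hoeffding's inequality, $|Z_m|\le\sqrt{8\iota H/m}$ for all $m\le T$, except with probability $2e^{-\iota}$. On that event,
$$h|Z_n-Z'_n|\lesssim\sigma\quad\text{throughout the stretch.}\tag{12}$$

*Tail estimates.* All indices appearing in these truncated sums have $\eta_i=(1+o(1))\eta_{n^*}$, and $\eta_{n^*}\lesssim\lambda^{-2}$. The telescoping identity
$$\sum_{n-R<i\le n}\frac{2-\eta_i}{\eta_i}(\eta_i^n)^2=1-\Pi_n^2$$
then shows that $\mathrm{Var}(Z_n')=(1+o(1))\nu^2$, where $\nu^2=\eta_{n^*}/2$. Note that $h\nu\asymp\sigma$.

The coefficients of $Z'_n$ are $O(\nu^2)$, and $\nu\sqrt{\log\iota}\lesssim1/c_2$. So Fact 1 applies when $c_2$ is large. Together with Hoeffding's inequality, it gives
$$\mathbb P\big(Z_n'\ge1.6\,\nu\sqrt{\log\iota}\big)\ge\iota^{-1.4},\qquad\mathbb P\big(Z'_{n^*}\ge1.5\,\nu\sqrt{\log\iota}\big)\le\iota^{-1.1}.\tag{13}$$

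*Lucky updates.* Call a go update in the stretch *lucky* if the stop count $n$ at that moment has $Z_n'\ge1.6\,\nu\sqrt{\log\iota}$. Let $U$ be the sum of the step sizes of the lucky updates in the first $W$ cells of the stretch.

Group these cells into blocks of $R'\asymp\log\iota$ cells, with $R'$ large enough that each block contains at least $R$ stops. A block's contribution to $U$ depends only on the coins of that block and the $R$ coins before it. The contributions of the even-numbered blocks are thus independent. By (7) and (13), each is $O(R')$ and has mean $\gtrsim R'\iota^{-1.4}$. Chernoff's bound gives
$$U\gtrsim W\iota^{-1.4},\tag{14}$$
except with probability $\exp(-cW\iota^{-1.4}/\log\iota)\le\iota^{-2}$.

There are at most $\iota$ active states. With probability $1-o(1)$, all of them satisfy (12), (14) and $Z'_{n^*}<1.5\,\nu\sqrt{\log\iota}$. Intersecting with E1–E3 leaves an event of probability at least $0.9$. The rest of the argument is deterministic on this event.

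### B.5 Step 4: the estimate of go inherits the past fluctuations

For an active $j$, set
$$y=v-B_{n^*},\qquad g=\frac{\gamma h}4\,\nu\sqrt{\log\iota}\asymp\sigma\sqrt{\log\iota},\qquad y^*=y+1.58g .$$
Since $B_{n^*}\gtrsim\lambda\sigma$, we have $y^*\le v$ for large $c_2$. Since $\sigma=o(g)$, the bounds (9), (11) and (12) imply
$$Q_T(j,\text{stop})\le y+1.52g,\qquad V_t(j)\ge y^*\ \text{ at every lucky update.}\tag{15}$$

Let $Y$ denote the term $r+\gamma P_{j,\text{go}}\overline V_n$ in the representation (3) of $Q_t(j,\text{go})$. A go update at time $t$ with step size $\eta$ replaces $Y$ by $(1-\eta)Y+\eta X_t$, where
$$X_t=v-e^{-J}+\gamma(1-p)\big(V_t(j)-v\big)+\gamma p\big(V_t(j+1)-v\big).$$
By (4), (6), (10) and $e^{-J}\le1/T$, there is a number $L\asymp p\lambda\sigma$ such that, throughout the stretch,
$$X_t\ge\min\{V_t(j),v\}-L,\qquad Q_t(j,\text{go})\ge Y-L .$$

Consider the shortfall $G=(y^*-Y)_+$, which never exceeds $h$. A go update changes it to a value $G'$ satisfying
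$$G'\le(1-\eta)G+\eta L\quad\text{if }V_t(j)\ge y^*,\qquad\qquad G'\le G+2\eta L\quad\text{always.}\tag{16}$$
The second bound uses $V_t(j)\ge Q_t(j,\text{go})\ge y^*-G-L$.

- *Case (a).* By (14), a lucky update occurs in the first $W$ cells. Monotonicity keeps $V_t(j)\ge y^*$ from then on. By (7) and (16), the final shortfall is at most $he^{-cW}+L$. For small $c_1$, we have $L\le0.01g$.
- *Case (b).* By (7), (15) and (16), the final shortfall is at most $he^{-U}+O(WL)$. Here $U\gtrsim\iota^{1.1}$ by (14), and $WL\lesssim\sigma=o(g)$.

In both cases the exponential term is at most $h/T=o(g)$. Therefore
$$Q_T(j,\text{go})\ge y^*-G-L\ge y+1.55g>Q_T(j,\text{stop}).$$
So $\widehat\pi$ also plays go at every active state, which proves Proposition 1. ∎

### B.6 Step 5: choosing the parameters

*Proof of Theorem 1.* Take $D=h\log_4\frac h{5\varepsilon}$. Then $D\ge h$ and $D\asymp h\log\frac h\varepsilon$, and the loss (5) is at least $5\varepsilon/4$. For a small constant $c_4$, let
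$$J=\big\lfloor c_4(D^2\log h/C_{\mathsf b}^2)^{1/3}\big\rfloor\asymp\Psi .$$
For large $h$ we have $\sqrt h\le J=o(h)$. Every $T\le e^{J/2}$ has $\iota\le J$. Since $x/\log x$ is increasing for $x\ge e$,
$$\frac{p\lambda}{\sqrt{\log\iota}}\le\frac{C_{\mathsf b}J^{3/2}}{D\sqrt{\log J}}\le\sqrt2\,c_4^{3/2}\le c_1 .$$
Also $\lambda W\le2C_{\mathsf b}\iota^2\le H$ and $4h\le H\le h^3$. Finally, $c_2\sqrt{\log h}\le\lambda\le h$ once $C_{\mathsf b}\ge c_2$. Proposition 1(a) applies. ∎

*Proof of Theorem 3.* Take $D=h$. For $\iota\le J$ we have $p\lambda W\le2\bar\lambda J^{7/2}/h\le1$, and hence $\lambda W\le h/J\le H$. Proposition 1(b) and (5) give the claim. ∎

## C Analysis for the upper bound (Theorem 2)

We work on the event of Lemma 2 with $\delta'=\delta$. Let $\Delta_t=V^\star-V_t\ge0$, which is nonincreasing in $t$.

### C.1 Step 1: the fall from a record is a small fraction of the error

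By (3), (4) and monotonicity,
$$Q_t(s,a)\le r(s,a)+\gamma P_{s,a}V_T\qquad(t\le T).\tag{17}$$
This also holds for unvisited pairs, whose estimate is zero. Since $V_T(s)=\max_{a,\,t\le T}Q_t(s,a)$, we obtain $V_T\le r_{\pi^{\mathsf{rec}}}+\gamma P_{\pi^{\mathsf{rec}}}V_T$. Hence $V_T\le V^{\pi^{\mathsf{rec}}}$.

Suppose that $V_T(s)>0$, and that this record was set by action $a$ at its $m$-th update. By (3) and (4), $V_T(s)\le Q^\star(s,a)-b_m/2$, so $b_m\le2\Delta_T(s)$. Let $n\ge m$ be the final count of $(s,a)$. Monotonicity gives $\overline V_n\ge\overline V_m$, and Lemma 1 gives $B_n\le B_m$. Thus
$$Q_T(s,\widehat\pi(s))\ge Q_T(s,a)\ge V_T(s)-|N_m|-|N_n|\ge V_T(s)-2\kappa b_m\ge V_T(s)-4\kappa\Delta_T(s).$$
Combining this with (17) yields
$$V_T\le r_{\widehat\pi}+\gamma P_{\widehat\pi}V_T+4\kappa\Delta_T ,\tag{18}$$
which holds trivially where $V_T(s)=0$.

Subtracting (18) from $V^\star\ge r_{\widehat\pi}+\gamma P_{\widehat\pi}V^\star$ gives $\gamma P_{\widehat\pi}\Delta_T\le(1+4\kappa)\Delta_T$. Iterating (18) $k$ times, we find
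$$V_T\le V^{\widehat\pi}+\gamma^kh+4\kappa\sum_{i<k}(1+4\kappa)^i\Delta_T .$$
Adding $\Delta_T$ to both sides proves (1).

### C.2 Step 2: a polynomial rate for the value estimate

Let $\theta=T^{-1/8}$. We may assume that $T^{1/8}\ge Cht_{\mathsf{mix}}\iota$ for a large constant $C$, since (2) is otherwise trivial. In particular, $H\le T^{1/8}$.

Let $\mathcal G=\{s:\mu(s,\pi^\star(s))\ge\theta\}$. By Lemma 3, with probability at least $1-\delta$, the count of each pair $(s,\pi^\star(s))$ stays within $T^{3/4}/(8h)$ of $t\mu(s,\pi^\star(s))$ for all $t\le T$.

Put $t_i=\lfloor T\gamma^i\rfloor$, and let $I$ be the largest integer with $\gamma^I\ge\theta$. Fix $i<I$ and $s\in\mathcal G$, and write $M=T\gamma^i\mu(s,\pi^\star(s))\ge T^{3/4}$. At time $t_i$, the count of $(s,\pi^\star(s))$ lies in $[M/2,2M]$. At least $M/(2h)$ of these visits occurred at or after time $t_{i+1}$, each with step size at least $H/(3M)$. The earlier visits therefore have total weight at most $e^{-H/(6h)}\le\theta$, and the current penalty is $O(\lambda h\theta)$.

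Using (3) and (4) on $\mathcal G$, and $\Delta_t\le h$ elsewhere, we get
$$\Delta_{t_i}\le\gamma P_{\pi^\star}\Delta_{t_{i+1}}+O(\lambda h\theta)+h\mathbf 1_{\mathcal G^c}.$$
Iterate this and average over $\rho$:
$$\langle\rho,\Delta_T\rangle\le\gamma^Ih+O(\lambda h^2\theta)+h^2d^\star_\rho(\mathcal G^c).$$
Since $\gamma^I\le2\theta$ and $d^\star_\rho(\mathcal G^c)\le SC^\star\theta$, this proves (2). ∎

### C.3 Step 3: proofs of the corollaries

Take $k=\lceil h\log(2h/\varepsilon)\rceil$. On the class defining $T^\star$, Theorem 2 bounds the loss by
$$\frac\varepsilon2+e^{4\kappa k}(h\iota)^{O(1)}T^{-1/8}.\tag{19}$$

*Corollary 1.* Here $\kappa\asymp\sqrt{\log(h\iota)/\iota}$. If $\log T\ge\Psi$, then $\kappa\lesssim\sqrt{\log h/\Psi}=o(1)$ and $\kappa k\lesssim\Psi$. So (19) is at most $\varepsilon$ whenever $\log T\ge C\Psi$ for a large constant $C$. The lower bound is Theorem 1.

*Corollary 2.* Here $\kappa\asymp h^{-\alpha}$ and $\kappa k\asymp h^{1-\alpha}$, so (19) gives both upper bounds.

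For the lower bound, take $D=h$, $J=\lfloor ch^{1-\alpha}\rfloor$ and $T=\lceil e^{J/2}\rceil$. For large $h$ we have $T\ge h^{10}$ and $J/2\le\iota\le J$. If $c=c(\alpha)$ is small, then $p\lambda\le c\sqrt{\log(h\iota)}\le c_1\sqrt{\log\iota}$. Moreover, $\lambda\sqrt\iota=o(h)$, which gives $\lambda\le h$ and $\lambda W\le H$. Proposition 1(a) and (5) show that the loss is at least $h/16$ with probability at least $0.9$. ∎

## D Proofs of the auxiliary lemmas

### D.1 Proof of Lemma 1

The statements about the weights are standard (Jin et al., 2018). They follow from $\eta_1=1$, telescoping, and $\eta_{i+1}^n/\eta_i^n=(H+i)/i$.

Since $b_n$ decreases, its running weighted average $B_n$ is nonincreasing and at least $b_n$. For the upper bound, note that $B_1=b_1$ and $(n-1)b_{n-1}\le(n-\frac12)b_n$. By induction,
$$B_n=\frac{(n-1)B_{n-1}+(H+1)b_n}{H+n}\le\frac{(1+\frac1H)(n-\frac12)+H+1}{H+n}\,b_n\le\Big(1+\frac1H\Big)b_n .$$

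### D.2 Proof of Lemma 2

Fix a pair and write $N_n=\sum_{i\le n}\eta_i^nd_i$, with $d_i=0$ if the $i$-th visit does not occur before time $T$. The $d_i$ are martingale differences on the visit clock, and $|d_i|\le h$. For $n\le2H$, the bound $|N_n|\le h$ suffices.

Partition the integers in $(2H,T]$, from left to right, into maximal intervals $[n_0,n_1]$ satisfying $\prod_{n_0<l\le n_1}(1-\eta_l)\ge1/2$. In this range $\eta_l\le1/2$ and $\sum_l\eta_l\le2H\iota$, so the full product is at least $e^{-4H\iota}$. There are therefore at most $7H\iota$ intervals.

For $n$ in such an interval,
$$|N_n|\le2\Big|\sum_{i\le n}\eta_i^{n_1}d_i\Big| .$$
By the maximal Azuma–Hoeffding inequality and Lemma 1, the right side is at most $\kappa(\delta')b_{n_1}\le\kappa(\delta')b_n$ throughout the interval, except with probability $\delta'/(7SAH\iota)$. A union bound proves the first claim.

If $\kappa(\delta')\le1/2$, the bounds on $N_n-B_n$ follow from Lemma 1. Then (3) gives $Q_t\le Q^\star$ and $V_t\le V^\star$ by induction on $t$.

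### D.3 Proof of Lemma 3

Let $K$ be the kernel of the behavior chain $x_t=(s_t,a_t)$. Put $f=\mathbf 1_E-\mu(E)$ and $\phi=\sum_{k\ge0}K^kf$. The standard bound $\|K^kf\|_\infty\le2^{-\lfloor k/t_{\mathsf{mix}}\rfloor}$ gives $\|\phi\|_\infty\le2t_{\mathsf{mix}}$. Since $f=\phi-K\phi$,
$$\sum_{i<t}f(x_i)=\phi(x_0)-\phi(x_t)+\sum_{i<t}\big(\phi(x_{i+1})-K\phi(x_i)\big).$$
The last sum is a martingale with increments bounded by $4t_{\mathsf{mix}}$. The maximal Azuma–Hoeffding inequality finishes the proof.
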